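# Learning Abstract Models at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction helps exploration because (i) it gives the agent a small space in which to plan, and (ii) it cuts a long task into short skills. Liu et al. (2020) analyzed this approach for deterministic abstract MDPs with path-independent rewards, with a bound cubic in the number $n$ of abstract states. We determine the optimal cost, with no dependence on the number of concrete states. Suppose there are $A$ actions and a class of $N$ closed-loop skills, each lasting at most $h$ steps. In their setting, $O(n^2hA^h\log N/\epsilon)$ timesteps suffice to find an $\epsilon$-optimal policy. This is optimal up to a constant when $N\ge A^{4h}$. We then remove both determinism and path independence. For $T$ episodes of $L$ skill calls, we obtain regret $\tilde O\big(L\sqrt{nA^h(\log N+\Gamma)T}\big)$ against the best abstract model with branching factor $\Gamma$ that the skills can realize. For large skill classes and $2\le\Gamma=O(\log N)$, a lower bound matches this up to logarithmic factors.

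## 1 Introduction

Hierarchical exploration divides the work between two learners. A *manager* plans over abstract states, and a *worker* learns skills that move between them. Liu et al. (2020, Proposition 1) give a near-optimality guarantee for such an agent. They assume that the abstract MDP is deterministic, that rewards are path independent, and that neighboring abstract states are at most $h$ steps apart. Their argument yields a cost of order $n^3A^h$ at best, and it accounts for skill learning by counting action sequences.

However, when the concrete dynamics are stochastic, a skill must react to what it sees, and this count no longer applies. The concrete states at which a skill starts also change whenever earlier skills or the manager's plan change. If the abstract dynamics are stochastic too, the manager must plan with skills whose effects on the abstract state are neither fixed nor Markov.

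We handle both difficulties by letting candidate skills vote on each action (Section 4), so that no distribution over concrete states is ever estimated. For deterministic abstractions, the manager grows a tree (Section 3.1). This reduces $n^3$ to $n^2$ and bounds the total number of suboptimal episodes, even if the reward function keeps changing. For stochastic abstractions, the manager minimizes a barrier function built from weighted claims about what each skill achieves (Section 3.2). This gives $\sqrt{nT}$ regret, although only the skills of the comparator policy need to respect the abstraction. We prove matching lower bounds for both settings (Section 5).

## 2 Abstract Models and Skills

The world is an episodic MDP with a countable set $\mathcal X$ of concrete states and a set $\mathcal A$ of $A\ge2$ actions. Rewards are functions of concrete transitions. The agent has an abstraction function $\phi:\mathcal X\to\Phi$ with $|\Phi|=n$, and every episode starts in the abstract state $s_0$. We write $V^*$ for the optimal expected return.

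A *skill* is a deterministic rule that chooses the next action from the concrete trajectory observed since the skill was called. A call lasts at most $h$ steps. The learner is given a class $\Pi$ of $N\ge2$ skills. For a neural network, $\log_2N$ is at most the number of bits in its parameters.

**Deterministic abstractions.** An abstract state $s'\neq s$ is a *neighbor* of $s$ if some action leads from a concrete state in $s$ to one in $s'$ with positive probability. An *entry state* of $s$ is a concrete state in $s$ that is initial or can be reached in one step from another abstract state. An action may also end the episode instead of producing a next state. We assume:

1. For each $s$ and each neighbor $s'$, some skill in $\Pi$ reaches $s'$ within $h$ steps, with probability one, from every entry state of $s$.
2. An episode whose last abstract state is $s$ has return $g(s)\in[0,1]$.
3. The horizon is at least $nh$, and the agent may end an episode early.

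Assumption 1 combines the determinism, diameter and skill-representation assumptions of Liu et al., and imposes them only at entry states. Assumption 2 is their path independence. Assumption 3 makes explicit what their Lemma 2 uses: the agent can travel to any known state and keep its reward. The concrete dynamics may be stochastic.

**Stochastic abstractions.** Our second setting makes none of these assumptions. An episode consists of $L$ calls, and a skill may end its call early by choosing `stop`. The reward of call $i$ lies in $[0,R_i]$, where the $R_i$ are known and $\sum_iR_i\le1$. This covers terminal rewards ($R_L=1$) and dense rewards ($R_i=1/L$). The set $\Phi$ is known.

A *node* is a pair $z=(s,i)$ of an abstract state and a call index $i\le L$. The initial node is $z_0=(s_0,1)$. Functions on nodes are extended by zero to the pairs $(s,L+1)$.

Fix $1\le\Gamma\le n$. A *promise* at $z=(s,i)$ is a triple $\theta=(\pi,r,p)$, where

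- $\pi\in\Pi$ is a skill;
- $r\in[0,R_i]$ is a reward;
- $p$ is a sub-probability vector on the pairs $(s',i+1)$, with at most $\Gamma$ nonzero entries.

A *starting state* of $z$ is a concrete state in $s$ at which call $i$ can begin when each earlier call followed some skill in $\Pi$. The promise is *valid* if, from every starting state of $z$, the skill $\pi$ earns at least $r$ in expectation and ends in each $z'$ with probability at least $p(z')$. The *certified value* is
$$U(z)=\max_{(\pi,r,p)\text{ valid at }z}\ (r+p\cdot U),\qquad U^*=U(z_0).$$
The promise with $r=0$ and $p=0$ is always valid, so $U^*$ is defined in every environment. Following the maximizing skills shows that $U^*\le V^*$.

Conversely, consider a policy that picks a skill as a function of the node. Suppose that each chosen skill ends in a fixed set of at most $\Gamma$ abstract states. Suppose also that its mean reward and each outcome probability vary by at most $\zeta$ across starting states. Taking infima gives valid promises, and backward induction shows that $U^*$ is at least the value of this policy minus $L(\Gamma+1)\zeta$.

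In particular, $U^*=V^*$ whenever an optimal policy has this form with $\zeta=0$. All other skills may depend arbitrarily on details that $\phi$ hides.

## 3 Learning the Abstract Model

### 3.1 Growing a Tree

For deterministic abstractions, the manager keeps a tree of *known* abstract states, rooted at $s_0$. Each known state $s$ has a set $\mathcal D_s\subseteq\Pi$ of skills that might still discover a new state. Each known $s\ne s_0$ also has a set $\mathcal E_s\subseteq\Pi$ of skills that might reliably lead to $s$ from its parent. All these sets start as $\Pi$.

In each episode, the manager does one of two things:

- If some $\mathcal D_s$ is nonempty, it follows the tree to $s$ and then calls the worker with $\mathcal D_s$.
- Otherwise, it follows the tree to a known state that maximizes $g$ and ends the episode.

To traverse the edge into $s$, it calls the worker with $\mathcal E_s$. This call ends as soon as $s$ is reached.

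If the agent ever steps into an unknown abstract state, that state becomes a child of the abstract state just left, and the episode ends. A call *fails* if it uses $h$ steps, or the environment ends the episode, without reaching its target or an unknown state. The manager ends the episode after a failure. Thus every episode has at most $n$ calls.

### 3.2 Planning with Weighted Promises

For stochastic abstractions, fix the number of episodes $T$ and a failure probability $\eta\in(0,1)$. Let $J=(\Gamma+1)LT$. We use only promises whose numerical entries are multiples of $1/J$. Each node has at most $M=N(n(J+1))^{\Gamma+1}$ of these. Set
$$w_{\min}=\frac{\eta}{nLT},\qquad k=\Big\lceil\log_2\frac{M}{w_{\min}}\Big\rceil,\qquad K=\sum_{j=0}^hA^j\le2A^h,$$
$$\Lambda=3+\ln(LT),\qquad \alpha=\sqrt{\frac{nKk\Lambda}{T}},\qquad \gamma=\frac\alpha K,\qquad\lambda=\frac\gamma2 .$$
We assume $\alpha\le1/2$, since otherwise the guarantee below holds for any behavior.

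Every promise has a weight $w(\theta)$, initially $1$. It is *live* until its weight falls below $w_{\min}$, at which point it is deleted permanently. If some node loses all its promises, the agent gives up and acts arbitrarily.

For a function $V$ on nodes, the *slack* of a promise $\theta=(\pi,r,p)$ at $z$ is
$$\sigma_\theta(V)=V(z)-r-p\cdot V .$$
At the start of episode $t$, the manager computes a minimizer $V_t$ of
$$F_t(V)=\lambda(t-1)V(z_0)+\sum_z\Big[kV(z)+\ln\!\!\sum_{\theta\text{ live at }z}\!\!w(\theta)\,\sigma_\theta(V)^{-k}\Big].\tag{1}$$
The domain is the open set on which all live promises have positive slack.

Write $\sigma_\theta=\sigma_\theta(V_t)$. On the live promises at $z$, define
$$q_z(\theta)\propto w(\theta)\sigma_\theta^{-k},\qquad \kappa_\theta=\frac{1/\sigma_\theta}{\mathbb E_{q_z}[1/\sigma]},\qquad \nu_z(\theta)=\kappa_\theta\,q_z(\theta).$$
Both $q_z$ and $\nu_z$ are probability distributions. The manager evaluates the abstract model given by $\nu$ through backward induction:
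$$W_t(z)=\mathbb E_{(\pi,r,p)\sim\nu_z}[r+p\cdot W_t].$$
Note that $0\le W_t(s,i)\le\sum_{j\ge i}R_j$. At each node $z$ visited in episode $t$, the manager calls the worker with $\nu_z$.

The function $V_t$ is optimistic and may be far above $W_t$ at rarely visited nodes. The barrier makes the gap at $z_0$ decay as $1/t$. The large exponent $k$ keeps $\nu_z\le2q_z$, so that what the worker learns under $\nu_z$ lowers $F_t$.

## 4 Learning the Worker by Voting

### 4.1 Plurality Voting

For deterministic abstractions, the worker receives a set of skills. At each step, it takes the most popular action among those skills that agree with all its earlier actions in this call. If the call fails, it removes from the set every skill that agreed throughout. Otherwise it removes nothing.

### 4.2 Thresholded Voting

For stochastic abstractions, a *decision* is an action or `stop`. A sequence of decisions is *complete* once it contains `stop` or $h$ actions. There are $K$ complete sequences. Let $K(u)$ be the number that extend a prefix $u$.

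Let $C_u$ be the set of live promises at $z$ whose skills would have made the decisions $u$ on the observed trajectory. Define
$$e(u)=\big(\nu_z(C_u)-\gamma K(u)\big)_+ .$$
After the prefix $u$, the worker makes decision $a$ with probability proportional to $e(ua)$.

When the call ends, let $C$ be the final set $C_u$, and let $z'$ be the next node. Put $Y=(\text{reward of the call})+W_t(z')$. The observed loss is $\ell=1-Y$, and the loss promised by $\theta=(\pi,r,p)$ is $\bar\ell_\theta=1-r-p\cdot W_t$. Both lie in $[0,1]$. Every live promise at $z$ is updated by
$$w(\theta)\leftarrow\min\{1,\xi_\theta w(\theta)\},\qquad \xi_\theta=\Big(1-\frac{\lambda\kappa_\theta\,\ell\,\mathbf 1[\theta\in C]}{\nu_z(C)}\Big)\Big(1+\frac{\lambda\kappa_\theta\bar\ell_\theta}{1-\alpha}\Big).\tag{2}$$

## 5 Formal Analysis

Below, $c>0$ denotes an absolute constant. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

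**Deterministic abstractions.**

**Proposition 1.** *Under Assumptions 1–3, the agent of Sections 3.1 and 4.1 almost surely earns $V^*$ in all but*
$$B=3n+2nA^h\ln N$$
*episodes. The same total bound holds if a new function $g$ is announced before every episode.*

*For fixed $g$, with probability at least $1-\eta$, the uniform mixture of the policies used so far is $\epsilon$-optimal after every episode $t\ge2(B+\ln(1/\eta))/\epsilon$. This point is reached within*
$$O\Big(\frac{nh\,(nA^h\log N+\log(1/\eta))}{\epsilon}\Big)\quad\text{timesteps}.$$

**Proposition 2.** *Let $n\ge400$, $A^h\ge16$, $N\ge A^{4h}$ and $\epsilon\le1/8$. There are a class of $N$ skills and a family of MDPs satisfying Assumptions 1–3 with the following property. If a learner uses at most $\tau$ timesteps and returns an $\epsilon$-optimal policy with probability at least $7/8$ on every member, then*
$$\tau\ge c\,n^2hA^h\log N/\epsilon .$$

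The bound printed by Liu et al. is $O(n^3(A+N_{visit})+d_{\max}h)$. Here $N_{visit}$ is their discovery budget, $d_{\max}\ge1$ is the longest abstract transition, and terms depending on $\epsilon$ are suppressed. Their proof charges $A^{d_{\max}h}$ trials per transition, and the exponent is lost in the final substitution. We therefore compare with $n^3A^h$ skill calls.

Proposition 1 lowers the exponent of $n$ to two, and Proposition 2 shows that it cannot be lowered further. Proposition 2 also shows that the factors $\log N$ and $1/\epsilon$ are necessary when the concrete dynamics are stochastic. If the concrete dynamics and initial state are deterministic, both factors disappear. One stores the action sequence that first entered each abstract state and tries all $A^h$ continuations, using at most $n^2A^h$ calls.

**Stochastic abstractions.** Let $G_t$ be the return of episode $t$.

**Proposition 3.** *In every environment of the stochastic setting, the agent of Sections 3.2 and 4.2 satisfies, with probability at least $1-\eta$,*
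$$TU^*-\sum_{t=1}^TG_t\ \le\ 4L\sqrt{nKk\Lambda T}+1 .$$
*Here $K\le2A^h$, $\Lambda=3+\ln(LT)$, and $k=O(\log N+\Gamma\log(2nLT)+\log(1/\eta))$.*

By Azuma's inequality, the uniform mixture of the agent's policies has value at least $U^*-\epsilon$, with high probability, after $\tilde O(nL^2A^h(\log N+\Gamma)/\epsilon^2)$ episodes. When $U^*=V^*$, this is near-optimality on the concrete MDP without determinism or path independence.

**Proposition 4.** *Let $n\ge4$, $h\ge2$, $L\ge4\log_2n$ and $N\ge(nLT)^8$. There are a class of $N$ skills and a family of MDPs with $U^*=V^*$ for $\Gamma=2$, such that every learner has, on some member,*
$$\mathbb E\Big[TU^*-\sum_{t=1}^TG_t\Big]\ \ge\ c\min\Big\{T,\ L\sqrt{nA^hT\log N}\Big\}.$$

So for large skill classes and $2\le\Gamma=O(\log N)$, Proposition 3 is optimal in $n$, $L$, $A^h$, $\log N$ and $T$ simultaneously, up to factors logarithmic in $nLT/\eta$.

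## 6 Related Work

The closest work is Liu et al. (2020), from which we take the manager, the worker and the known set. Returning to a known state before exploring is also the principle of Go-Explore (Ecoffet et al., 2019).

Other guarantees for incremental exploration (Lim & Auer, 2012; Chen et al., 2023) and hierarchical learning (Wen et al., 2020; Jonsson et al., 2026) are polynomial in a number of concrete or subproblem states. They avoid the factor $A^h$ and are preferable when that number is small. Guarantees that use only the size of a policy class are logarithmic in that size but exponential in the full horizon (Kearns et al., 1999; Krishnamurthy et al., 2016). Ours are exponential only in the length of one skill.

Our valid promises are an undiscounted analogue of the realizability condition of Cipollone et al. (2025). Their PAC algorithm takes an abstract model as input and runs a constrained-MDP learner for each abstract tuple. Proposition 3 learns the model and the skills together.

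Our stochastic setting can also be viewed as a robust MDP in which an adversary picks the starting state. Tian et al. (2021) obtain $T^{2/3}$ regret for such problems. Appel & Kosoy (2025) and Liu et al. (2026) obtain $\sqrt T$ regret. Their maximin benchmarks can exceed $U^*$, but tabular guarantees with skills as actions are polynomial in $N$. For example, the bound of Appel & Kosoy becomes $\tilde O(L\sqrt{n^3NT})$. Their market of betting hypotheses is a precursor of our weighted promises.

Several tools come from online learning. Plurality voting is the bandit form of halving (Littlestone, 1988; Auer & Long, 1999). Thresholded voting draws on expert weighting (Auer et al., 2002), truncation of small probabilities (Allenberg et al., 2006; Allen-Zhu et al., 2018) and implicit exploration (Neu, 2015). Logarithmic barriers are a standard bandit regularizer (Foster et al., 2016). Our lower bounds use combination locks, as in Krishnamurthy et al. (2016). The contrast between a safe action and a rarely profitable risky one appears in contextual-bandit lower bounds (Jia et al., 2024).

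## 7 Conclusion

Exploration with a deterministic abstraction costs $\Theta(n^2hA^h\log N/\epsilon)$ timesteps. With a stochastic abstraction of small branching factor, the optimal regret is $\tilde\Theta(L\sqrt{nA^hT\log N})$. Both lower bounds concern large skill classes.

These results are statistical, since both agents enumerate $\Pi$. We do not know whether the term $\Gamma$ in Proposition 3 is necessary, and we do not claim that the PAC bound derived from that proposition is optimal.

## A Guarantees for the Two Agents

**Notation.** Let $S=nL$ be the number of nodes, and let $\Psi_t=\min F_t$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

Proposition 1 rests on Lemma 1. Proposition 3 rests on Lemmas 2–5, which apply as long as the agent has not given up.

**Lemma 1.** *Almost surely, no set $\mathcal E_s$ becomes empty, and $\mathcal D_s$ is nonempty as long as $s$ has an unknown neighbor. Each of these sets is used in at most $1+A^h\ln N$ failed calls.*

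**Lemma 2.** *The function $F_t$ attains its minimum. On its domain,*
$$F_t(V)\ge\lambda(t-1)V(z_0)+S(k+\ln w_{\min}).\tag{3}$$
*Moreover, $\kappa_\theta\le2$ for every live promise, and $\lambda\big(V_t(z_0)-W_t(z_0)\big)\le Sk/t$.*

**Lemma 3.** *Thresholded voting is well defined and ends with $\nu_z(C)>\gamma$. For every live promise $\theta=(\pi,r,p)$ at $z$ and every nonnegative function $\ell$ of the call's trajectory,*
$$\mathbb E\Big[\frac{\ell\,\mathbf 1[\theta\in C]}{\nu_z(C)-\gamma}\Big]\le\frac{\mathbb E_\pi[\ell]}{1-\alpha}.$$
*The left side is conditional on the history before the call. The right side refers to running $\pi$ from the same concrete state.*

**Lemma 4.** *Fix one valid promise from the grid at each node. With probability at least $1-\eta$, none of them is deleted in $T$ episodes.*

**Lemma 5.** *Every call at a node $z$ in episode $t$ satisfies $\sum_\theta q_z(\theta)\xi_\theta\le1+\lambda(Y-W_t(z)+2\alpha)$.*

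*Proof of Proposition 1.* Call an episode *bad* if it discovers a state or contains a failed call. There are at most $n$ discoveries and at most $2n$ sets. By Lemma 1, at most $B$ episodes are bad.

A call with a set $\mathcal D_s$ always discovers a state or fails. So in an episode that is not bad, all sets $\mathcal D_s$ are empty, and the agent reaches a known state that maximizes $g$. By Lemma 1, the known set is then closed under taking neighbors, and hence contains every reachable abstract state. No trajectory has a higher return. This argument does not need $g$ to stay fixed.

Now fix $g$. Let $I_t$ indicate that episode $t$ is bad, and let $\bar I_t$ be its conditional mean given the past. The policy of episode $t$ is at most $\bar I_t$ suboptimal. Also,
$$\mathbb E\big[e^{\bar I_t/2-I_t}\mid\text{past}\big]=e^{\bar I_t/2}\big(1-(1-e^{-1})\bar I_t\big)\le1 .$$
By Ville's inequality, with probability at least $1-\eta$ we have $\sum_{j\le t}\bar I_j\le2(B+\ln(1/\eta))$ for all $t$. Dividing by $t$ bounds the suboptimality of the mixture. Each episode has at most $nh$ steps. ∎

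*Proof of Proposition 3.* The claimed bound equals $4\alpha LT+1$, so it is trivial if $\alpha>1/2$. Assume $\alpha\le1/2$.

At each node, take a promise attaining $U(z)$ and round its entries down to the grid. The rounded promise is valid and satisfies $r+p\cdot U\ge U(z)-1/(LT)$. We work on the event of Lemma 4 for these promises. On this event the agent never gives up.

*Final potential.* Every $V$ in the domain of $F_{T+1}$ gives the rounded promises positive slack. Backward induction gives $V(z_0)\ge U^*-1/T$. By (3),
$$\Psi_{T+1}\ge\lambda(TU^*-1)+S(k+\ln w_{\min}).\tag{4}$$

*Initial potential.* The function $V(s,i)=\sum_{j=i}^L(R_j+1/L)$ is at most $2$ and gives every promise slack at least $1/L$. Hence
$$\Psi_1\le S(2k+\ln M+k\ln L).\tag{5}$$

*One episode.* Live sets only shrink, so $V_t$ lies in the domain of $F_{t+1}$. Each node is visited at most once in an episode. Capping and deletion can only decrease the inner sums in (1). So at $V_t$, the inner sum of a visited node $z$ is multiplied by at most $\sum_\theta q_z(\theta)\xi_\theta$.

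Along the episode, the terms $Y-W_t(z)$ telescope to $G_t-W_t(z_0)$. Lemma 5, the inequality $\ln x\le x-1$, and Lemma 2 give
$$\begin{aligned}\Psi_{t+1}\le F_{t+1}(V_t)&\le\Psi_t+\lambda V_t(z_0)+\lambda\big(G_t-W_t(z_0)+2\alpha L\big)\\&\le\Psi_t+\lambda G_t+2\lambda\alpha L+Sk/t .\end{aligned}$$

Sum over $t$, and use (4), (5), $\ln(M/w_{\min})\le k$ and $\sum_{t\le T}1/t\le1+\ln T$. We obtain
$$TU^*-1-\sum_tG_t\le2\alpha LT+\frac{Sk\Lambda}{\lambda}=2\alpha LT+\frac{2nLKk\Lambda}{\alpha}=4\alpha LT.\qquad∎$$

**Proofs of the lemmas.**

*Proof of Lemma 1.* Every call begins at an entry state, because it begins at the initial state or at the moment a target is entered. Every child in the tree is a neighbor of its parent.

Let $\pi$ be the skill given by Assumption 1 for a pair $(s,s')$. Almost surely, a call from $s$ that agrees with $\pi$ throughout reaches $s'$ before it runs out of steps or the environment ends the episode, unless a discovery interrupts it. So $\pi$ is never removed from $\mathcal E_{s'}$ when $s$ is the parent of $s'$. Likewise, it is not removed from $\mathcal D_s$ while $s'$ is unknown.

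Each vote retains at least a $1/A$ fraction of the agreeing skills. A failure therefore removes at least an $A^{-h}$ fraction of the set. After $j$ failures, the set has size at most $Ne^{-j/A^h}$, which is below one when $j>A^h\ln N$. ∎

*Proof of Lemma 2.* Each node has a live promise, with $r\ge0$ and $p\ge0$. By backward induction, every $V$ in the domain is positive, and so $\sigma_\theta(V)\le V(z)$. The bracket in (1) is therefore at least
$$k\big(V(z)-\ln V(z)\big)+\ln w_{\min}.$$
Since $x-\ln x\ge1$, this gives (3). It also shows that the sublevel sets of $F_t$ are bounded. On a bounded set, $F_t\to\infty$ when any slack tends to zero. The domain is nonempty, since it contains the function used for (5). So the minimum is attained at an interior point.

To bound $\kappa_\theta$, fix a node. Let $Z_j=\sum_{\theta\text{ live}}w(\theta)\sigma_\theta^{-j}$, and let $\sigma_{\min}$ be the smallest live slack. By Cauchy–Schwarz, $Z_j^2\le Z_{j-1}Z_{j+1}$, so the ratios $Z_{j+1}/Z_j$ are nondecreasing. Thus
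$$\mathbb E_{q_z}[1/\sigma]=\frac{Z_{k+1}}{Z_k}\ge\Big(\frac{Z_k}{Z_0}\Big)^{1/k}\ge\frac{(w_{\min}/M)^{1/k}}{\sigma_{\min}}\ge\frac1{2\sigma_{\min}} .$$
Hence $\kappa_\theta\le2$.

For the last claim, define
$$f(z)=k\,\mathbb E_{q_z}[1/\sigma],\qquad \bar p_z=\mathbb E_{\nu_z}[p],\qquad \mu(z)=k+\lambda(t-1)\mathbf 1[z=z_0].$$
The condition $\nabla F_t(V_t)=0$ is the flow equation
$$\mu(z)=f(z)-\sum_yf(y)\,\bar p_y(z).\tag{6}$$
Let $D=V_t-W_t$. By the definitions of $W_t$ and $\nu_z$,
$$D(z)-\bar p_z\cdot D=\mathbb E_{\nu_z}[\sigma]=\frac1{\mathbb E_{q_z}[1/\sigma]}=\frac k{f(z)} .$$
Backward induction gives $D\ge0$. Multiplying (6) by $D(z)$ and summing gives
$$\sum_z\mu(z)D(z)=\sum_zf(z)\big(D(z)-\bar p_z\cdot D\big)=Sk .$$
Since $\mu(z_0)\ge\lambda t$, we conclude that $\lambda tD(z_0)\le Sk$. ∎

*Proof of Lemma 3.* For an incomplete prefix $u$, the sets $C_{ua}$ partition $C_u$, whichever concrete state was just observed. Also $\sum_aK(ua)=K(u)$. The positive part is subadditive, so
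$$\sum_ae(ua)\ge e(u).$$
The empty prefix has $e=1-\gamma K=1-\alpha>0$. By induction, every prefix the worker reaches has $e(u)>0$. So the rule is well defined and $\nu_z(C)>\gamma$.

Decision $a$ has probability at most $e(ua)/e(u)$. Along a complete trajectory $\omega$ that the worker can produce, the product of the decision probabilities is therefore at most $(\nu_z(C)-\gamma)/(1-\alpha)$.

Let $P(\omega)$ be the product of the environment's transition probabilities along $\omega$. The left side of the lemma is at most
$$\frac1{1-\alpha}\sum_\omega P(\omega)\,\mathbf 1[\theta\in C(\omega)]\,\ell(\omega).$$
Finally, $P(\omega)\mathbf 1[\theta\in C(\omega)]$ is exactly the probability of $\omega$ under $\pi$. ∎

*Proof of Lemma 4.* Every call ends with $C\ne\emptyset$, so it follows some skill in $\Pi$. Hence every call begins at a starting state. For a valid promise $\theta=(\pi,r,p)$, this and $W_t\ge0$ give $\mathbb E_\pi[\ell]\le\bar\ell_\theta$.

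By Lemmas 2 and 3, $\lambda\kappa_\theta\ell\le\gamma<\nu_z(C)$. So $\xi_\theta>0$, and
$$\Big(1-\frac{\lambda\kappa_\theta\ell\,\mathbf 1[\theta\in C]}{\nu_z(C)}\Big)^{-1}\le1+\frac{\lambda\kappa_\theta\ell\,\mathbf 1[\theta\in C]}{\nu_z(C)-\gamma}.$$
By Lemma 3, the right side has conditional mean at most $1+\lambda\kappa_\theta\bar\ell_\theta/(1-\alpha)$. This is the second factor in (2), which is fixed before the call. Therefore $\mathbb E[1/\xi_\theta\mid\text{past}]\le1$.

Set $\xi_\theta=1$ in episodes where $\theta$ is not updated. The weight of $\theta$ is the product of its multipliers since the last time it equalled $1$. So deletion requires the product of the $1/\xi_\theta$, started at some episode $j\le T$, to exceed $1/w_{\min}$. For fixed $j$, Ville's inequality bounds the probability of this by $w_{\min}$. A union bound over $S$ nodes and $T$ values of $j$ gives $\eta$. ∎

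*Proof of Lemma 5.* Expand (2) and drop the nonpositive cross term. We have $q_z(\theta)\kappa_\theta=\nu_z(\theta)$ and $\mathbb E_{\nu_z}[\bar\ell_\theta]=1-W_t(z)$. Hence
$$\sum_\theta q_z(\theta)\xi_\theta\le1-\lambda(1-Y)+\lambda\,\frac{1-W_t(z)}{1-\alpha}.$$
The claim follows from $1/(1-\alpha)\le1+2\alpha$ and $W_t(z)\in[0,1]$. ∎

## B Matching Lower Bounds

**Notation.** Both constructions are built from *locks*. A lock has a secret skill $\pi^*$, drawn uniformly from $\Pi$ once and for all. Different locks have independent secrets. It suffices to prove the lower bounds on average over the secrets.

Some words in $\mathcal A^h$ are designated *risky*. At each visit, a fresh *clue* $\psi:\Pi\to\mathcal A^h$ is drawn. Its values are independent, and each equals any given risky word with probability $u$. The clue is shown in the concrete state, and skill $\pi$ types the word $\psi(\pi)$. Outside locks, skills take a fixed action. They never choose `stop`.

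At a visit, the agent may *try* one risky word. The try is a *hit* if the word equals $\psi(\pi^*)$. It returns a bit, which is $1$ for a hit and otherwise an independent Bernoulli$(1/4)$ variable. The secret affects the environment only through these bits.

Let $b=\lfloor(\log_2N)/8\rfloor$. In both propositions $b\ge1$, and so $b\ge(\log_2N)/16$.

**Lemma 6.** *Let $H$ and $Q$ count the hits and tries among the first $j_0$ visits to a lock, or among all visits if there are fewer. For every agent,*
$$\mathbb E\min\{H,b\}\le u\,\mathbb EQ+j_0N^{-1/4}.$$

*Proof of Proposition 2.* Let $m=\lfloor(n-1)/2\rfloor\ge192$. The abstract states form a path: $m$ corridor states, then $m$ locks, then a goal. Only the goal has reward, equal to $1$. Each corridor state takes $h$ steps to cross, whatever the actions.

At the end of the corridor, the episode becomes *hard* with probability $8\epsilon$ and *easy* otherwise. In an easy episode, every word opens every lock. We count visits only in hard episodes. In these, all words are risky and $u=A^{-h}$. Bit $1$ moves the agent to the next abstract state, and bit $0$ ends the episode. The secret skills always open their locks. So with horizon $nh$, Assumptions 1–3 hold and $V^*=1$.

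Put $T_0=\lfloor A^hb/8\rfloor\ge2b$ and $T_1=\lfloor mT_0/32\rfloor\ge6T_0$. Let $G$ be the total reward in the first $T_1$ hard episodes. We claim that every agent has
$$\mathbb EG\le T_1/2.\tag{7}$$

Fix a lock and consider its first $T_0$ visits within these episodes. Since $N^{-1/4}\le A^{-h}$, Lemma 6 gives $\mathbb E\min\{H,b\}\le2T_0A^{-h}\le b/4$. Hence $\Pr(H\ge b)\le1/4$.

If $G\ge T_0$ and $H<b$, then all $T_0$ visits occur, and at least $T_0/2$ of them are not hits. A visit that is not a hit ends the episode with conditional probability at least $3/4$. So the expected number of episodes ending at this lock is at least
$$\tfrac38T_0\big(\Pr(G\ge T_0)-\tfrac14\big).$$
The sum over the $m$ locks is at most $T_1\le mT_0/32$. This forces $\Pr(G\ge T_0)\le1/3$. Thus $\mathbb EG\le T_1/3+T_0\le T_1/2$, proving (7).

Now suppose that a learner succeeds with $\tau\le mhT_1/(512\epsilon)$. It finishes the corridor at most $\tau/(mh)$ times, so it sees at most $T_1/64$ hard episodes in expectation. By Markov's inequality, with probability at least $3/4$ it both sees at most $T_1/8$ hard episodes and returns an $\epsilon$-optimal policy.

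Suppose this policy finishes the corridor with probability $x$, and fails with probability $y$ given a hard episode. Then $8\epsilon y\le(1-x)+8\epsilon xy\le\epsilon$, so $y\le1/8$. An agent that runs the learner and then repeats its output therefore has
$$\mathbb EG\ge\tfrac34\cdot\tfrac78\cdot\tfrac78\,T_1>T_1/2,$$
contradicting (7). Finally, $mhT_1=\Omega(n^2hA^h\log N)$. ∎

*Remark.* One may prefer to impose Assumption 1 at every concrete state. For $A\ge3$, reserve one action to erase the letters typed so far, and use words of length $h-1$ over the other actions. Each skill erases and then types its word. The same proof gives Proposition 2 with $(A-1)^{h-1}$ in place of $A^h$. So the dependence on $n$, $N$ and $\epsilon$ is optimal under this stronger assumption too.

*Proof of Proposition 4.* Let $d\ge n/4$ be the largest power of two with $d\le n-2$. The abstract states are $d$ *tracks* and two absorbing states, *win* and *lose*. An episode has $L$ blocks of $h$ steps:

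- In the first $\log_2d$ blocks, one fair coin per block routes the agent down a binary tree to a uniformly random track.
- In each of the next $L'=L-1-\log_2d\ge L/2$ blocks, every track has its own lock.
- The last step pays $1$ in *win*, $0$ in *lose*, and $1/2$ on a track.

Fix an action called $0$. A word is *safe* if its last $h-1$ letters are $0$. The other $K'=A^h-A\ge A^h/2$ words are risky. A safe word keeps the agent on its track. A try leads to *win* if its bit is $1$, and to *lose* otherwise. Set
$$\Delta=\min\Big\{\frac1L,\ \sqrt{\frac{dbK'}{6T}}\Big\}.$$

The first letter of each $\psi(\pi)$ is uniform and is shown on entry to the lock. The remaining letters are drawn and shown after the first action. They are all $0$ with probability $1-\Delta$, and otherwise uniform among the other possibilities. Thus $u=\Delta/K'$. Showing the whole clue on entry can only help the learner, so Lemma 6 applies.

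From every starting state of a lock, its secret skill wins with probability $\Delta$ and otherwise stays on the track. This is optimal, since a hit is worth $1$, a safe word at least $1/2$, and a missed try $1/4$. So with $\Gamma=2$,
$$U^*=V^*=1-\tfrac12(1-\Delta)^{L'}\ge\tfrac12+\tfrac14\Delta L',$$
where we used $\Delta L'\le1$.

Let $H_j$ and $Q_j$ count the hits and tries at lock $j$ over the $T$ episodes. An episode contains at most one try, so
$$\mathbb E\sum_tG_t\le\frac T2+\frac14\sum_j\big(3\,\mathbb EH_j-\mathbb EQ_j\big).\tag{8}$$

Given the past and the secrets, an episode hits lock $j$ with probability at most $\Delta/d$. The expected number of hits after the $b$-th is therefore at most $\Pr(H_j\ge b)\Delta T/d$. By Markov's inequality and Lemma 6,
$$\mathbb EH_j\le\Big(1+\frac{\Delta T}{db}\Big)\mathbb E\min\{H_j,b\}\le\Big(1+\frac{\Delta T}{db}\Big)\Big(\frac\Delta{K'}\,\mathbb EQ_j+TN^{-1/4}\Big).$$
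Since $L\ge8$ and $K'\ge2$, the coefficient of $\mathbb EQ_j$ is at most $1/16+1/6<1/3$. There are $dL'$ locks, so (8) becomes
$$\mathbb E\sum_tG_t\le\frac T2+\frac34\,dL'(1+\Delta T)\,TN^{-1/4}.$$

We have $1/\Delta\le LT$ and $nLT\ge32$. Hence $6d(1/\Delta+T)\le12nLT\le(nLT)^2\le N^{1/4}$, and the last term is at most $\Delta L'T/8$. The expected regret is therefore at least $\Delta L'T/8\ge\Delta LT/16$. Substituting $\Delta$, with $d\ge n/4$, $K'\ge A^h/2$ and $b\ge(\log_2N)/16$, gives the claim. ∎

**Proof of the lemma.**

*Proof of Lemma 6.* Let $\mathbb E_0$ refer to the process in which all bits of this lock are independent Bernoulli$(1/4)$ variables and everything else is unchanged. Consider the likelihood ratio of a history under the secret $\pi$, relative to this process. It is a product over the tries that matched $\psi(\pi)$. Each such try contributes $4$ if its bit was $1$, and $0$ otherwise.

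Let $a_j(\pi)$ be this ratio just before the clue of visit $j$ is drawn. Set it to zero if that visit does not occur, or if $\pi$ has already been matched $b$ times. Then $0\le a_j(\pi)\le4^b\le N^{1/4}$.

For each risky word $v$, define
$$\delta_j(v)=\frac1N\sum_\pi a_j(\pi)\big(\mathbf 1[\psi(\pi)=v]-u\big).$$
The values $\psi(\pi)$ are independent of each other and of the past, and there are at most $1/u$ risky words. Thus
$$\mathbb E_0\sum_v\delta_j(v)^2\le\frac1{N^2}\,\mathbb E_0\sum_\pi a_j(\pi)^2\le N^{-1/2}.$$
By Jensen's inequality, $\mathbb E_0\max_v|\delta_j(v)|\le N^{-1/4}$.

Let $v_j$ be the word tried at visit $j$, if any. By the change of measure, the probability that visit $j$ is one of the first $b$ hits equals
$$\mathbb E_0\Big[\mathbf 1[\text{try at }j]\,\frac1N\sum_\pi a_j(\pi)\mathbf 1[\psi(\pi)=v_j]\Big].$$
This is at most
$$u\,\mathbb E_0\Big[\mathbf 1[\text{try at }j]\,\frac1N\sum_\pi a_j(\pi)\Big]+N^{-1/4}\ \le\ u\Pr(\text{try at }j)+N^{-1/4},$$
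where the last step changes the measure back. Summing over $j\le j_0$ proves the lemma. ∎
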